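\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\nn}{\mathbf{n}}

\begin{document}

\title{Coded Over-the-Air Aggregation under Heterogeneous Fading: A Half-Capacity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air (OTA) federated learning relies on the wireless channel to add the updates of many devices. Under fading, a device with limited energy cannot always invert its channel, and existing designs trade missed transmissions against receiver noise. Cut-set arguments suggest that coding should remove this trade-off and deliver about $\log\rho$ nats of the sum per symbol, where $\rho$ is the average signal-to-noise ratio of the weakest devices. We show that only half of this rate is attainable. Consider Rayleigh block fading with heterogeneous path losses, a per-round energy budget, and causal local channel state information (CSI). When the weakest devices are numerous, the aggregation capacity is $\frac12\log\rho+O(\log\log\rho)$, uniformly in the coherence length. The converse covers all codes and power-control rules, even if the server knows every channel and the devices learn all past channels. The matching code uses truncated channel inversion to stabilize an unstable linear system at each device. It needs only statistical CSI at the server, and its rate does not depend on the number of devices. The loss is due to causality: if each device knows its own fading in advance, the capacity is $\log\rho+O(1)$.
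\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ devices train a common model with the help of a parameter server (PS) while keeping their data local. At each step, device $m$ computes a gradient $\boldsymbol g_m\in\mathbb R^d$, and the PS needs only the aggregate
\begin{align}
\tilde{\boldsymbol g}=\sum_{m\in[N]}p_m\boldsymbol g_m. \tag{P}\label{eq:P}
\end{align}
The weights $p_m=1/N$ give the unbiased update, and other weights give a biased one.

Over-the-air (OTA) computation obtains \eqref{eq:P} from simultaneous transmissions on a multiple-access channel (MAC). The signals must arrive with aligned gains, so each device inverts its channel and stays silent when inversion is too costly \cite{Zhu,Amiri}. A high receive level suppresses noise but silences more devices. This conflict underlies OTA power control \cite{Cao}. Abrar and Michelusi \cite{AM} studied it for non-convex FL with heterogeneous path losses. Their convergence bound contains a transmission variance, a receiver noise term and a model bias, which they balance using only statistical channel state information (CSI) at the PS. These designs are uncoded. They leave open whether the conflict belongs to the channel or only to the chosen transmitters.

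Information theory has given partial answers. With fixed gains, lattice codes compute sums within a constant of the cut-set bound, which is the capacity of the weakest link \cite{NG07,NG11}. With fading, some device is almost always in a deep fade, and the rates of conventional schemes vanish as $N$ grows. Jeon and Jung \cite{JJ} obtained a non-vanishing rate by scheduling subsets of strong devices, which requires the current gains to be compared across devices. On the converse side, Khisti, Hern and Narayanan \cite{KHN} improved the cut-set bound for a two-user erasure MAC whose transmitters do not know the current state. Jha, Mayekar and Tyagi \cite{JMT} bounded optimization rates over a single non-fading link. For the model of \cite{AM}, we know of no earlier code whose rate stays positive as $N\to\infty$, and of no converse that reduces the cut-set pre-log.

This paper determines the many-device capacity of that model up to a $\log\log\rho$ term. We first prove that no code exceeds half of the cut-set pre-log. We then construct a code that attains this half for every $N$. Hence truncated channel inversion, combined with coding, is optimal to first order among all transmission strategies with causal local CSI. Finally, we show that advance knowledge of a device's own fading restores the full pre-log.

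\textit{Notation}: Logarithms are natural and $[N]=\{1,\dots,N\}$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The subscript $<t$ collects the rounds before $t$. The symbol $\nn_\eta$ denotes a fresh $\mathcal{CN}(\mathbf 0,\eta\mathbf I_d)$ vector, and $\lfloor\cdot\rceil$ rounds each real coordinate to a nearest integer.

\section{System Model and Coded OTA Aggregation}
\subsection{Transmission over a fading MAC}
We use the channel of \cite{AM}. A round consists of $d\ge1$ complex symbols. In round $t$ the PS receives
\begin{align}
\mathbf y_t=\sum_{m\in[N]}h_{m,t}\mathbf x_{m,t}+\mathbf z_t,\qquad \|\mathbf x_{m,t}\|^2\le dE_s,
\label{eq:channel}
\end{align}
where $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$ and $\mathbf z_t\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I_d)$. The average signal-to-noise ratio (SNR) of device $m$ is $\rho_m=\Lambda_mE_s/N_0$. Let $\rho_{\min}=\min_m\rho_m$, and let $N_\rho$ be the number of devices with $\rho_m\le\rho$.

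Dividing \eqref{eq:channel} by $\sqrt{N_0}$ gives
\begin{align}
Y_t=\sum_{m\in[N]}U_{m,t}+Z_t,\qquad \|U_{m,t}\|^2\le d\rho_m\xi_{m,t}.
\label{eq:norm}
\end{align}
Here $Z_t\sim\mathcal{CN}(\mathbf 0,\mathbf I_d)$, and $\xi_{m,t}=|h_{m,t}|^2/\Lambda_m$ is exponential with mean one. A device that knows $h_{m,t}$ can produce any $U_{m,t}$ allowed by \eqref{eq:norm}.

The uncoded scheme of \cite{AM} inverts the channel when $\xi_{m,t}\ge\theta$, for a threshold $\theta$ set by the pre-scaler. For one device with a unit gradient bound, its smallest sum of transmission variance and receiver noise is
\begin{align}
\zeta^*(\rho)=\min_{\theta>0}\Big\{(e^\theta-1)+\frac{e^{2\theta}}{\theta\rho}\Big\}.
\label{eq:zeta}
\end{align}
For $\rho\ge1$ we have $2\rho^{-1/2}\le\zeta^*(\rho)\le10\rho^{-1/2}$. The lower bound follows from $e^\theta-1\ge\theta$, and the upper bound from the choice $\theta=\rho^{-1/2}$.

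\subsection{Coded over-the-air aggregation}
A code of rate $R$ uses $T$ rounds, that is, $n=Td$ symbols. Device $m$ holds an integer $W_m\in\{0,\dots,M-1\}$ with $M=\lceil e^{nR}\rceil$, which represents its quantized update. The PS must recover
\begin{align*}
V=\sum_{m\in[N]}W_m .
\end{align*}
The rate $R$ is achievable if the error probability tends to zero along a sequence of codes with $T\to\infty$, for fixed $N$, $d$ and $\{\rho_m\}$. The \emph{aggregation capacity} $C$ is the supremum of the achievable rates. Corollary~\ref{cor} relates $C$ to the real-valued task \eqref{eq:P}.

\section{Capacity Analysis and Code Design}
The following assumptions complete the model.

\begin{Ass}\label{as:ind}
The messages are uniform. All messages, fading coefficients and noise vectors are mutually independent. The terminals may share a random seed.
\end{Ass}
\begin{Ass}\label{as:causal}
Subject to the energy budget, $\mathbf x_{m,t}$ is an arbitrary function of $W_m$, the seed, the device's current channel $h_{m,t}$, and the channels of all devices in rounds before $t$.
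\end{Ass}
\begin{Ass}\label{as:dec}
The decoder is an arbitrary function of the received signals, the seed and all fading coefficients.
\end{Ass}

These assumptions grant more CSI than \cite{AM}, which strengthens the converse. Our code does not use the extra CSI. The received signals are not fed back within a code block.

\subsection{Main Capacity Results}
For $\rho\ge3$, define $\Phi(\rho)=\log\rho+4\log\log\rho+18$.

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, the following hold for every $N$, $d$ and $\{\rho_m\}$.

(a) The capacity satisfies
\begin{align}
C\ge\tfrac12\log\rho_{\min}-6. \label{eq:lower}
\end{align}
This is achieved with causal local CSI at the devices and only statistical CSI at the PS.

(b) For every $\rho\ge3$ with $N_\rho\ge2$,
\begin{align}
C\le\frac12\Phi(\rho)+\underbrace{\frac{\Phi(\rho)^2}{\log N_\rho}}_{\text{finite population}}+\,8. \label{eq:upper}
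\end{align}
Moreover, $C\le\frac23\Phi(\rho)+8$ whenever $N_\rho\ge33\rho\lceil\log_2\rho\rceil^4$.
\end{theorem}

\begin{theorem}\label{thm:look}
Suppose instead that each device knows its own fading for the whole block in advance. Then the capacity lies between $\log\rho_{\min}-5$ and $\log(1+\rho_{\min})$, for every $N$ and $d$.
\end{theorem}

\noindent Complete proofs are given in the Appendix.

Consider a cell with fixed $\rho_{\min}$ in which the number of devices within $3$~dB of the weakest grows without bound. Applying \eqref{eq:upper} with $\rho=2\rho_{\min}$ shows that, at high SNR, every limit point of the capacity satisfies
\begin{align}
C&=\tfrac12\log\rho_{\min}+O(\log\log\rho_{\min})\nonumber\\
&=\log\frac1{\zeta^*(\rho_{\min})}+O(\log\log\rho_{\min}). \label{eq:law}
\end{align}
Thus the balance in \eqref{eq:zeta}, derived for one uncoded transmission, governs the best possible code. The pre-log is already $1/2$ when $\log N_\rho/\log\rho\to\infty$.

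The mechanism behind the converse is as follows. A device in a deep fade contributes to $V$ but barely contributes to $Y_t$. Because the fade was unforeseen, the device could not have delivered its share earlier. The missing shares keep $Y_t$ unpredictable even for an observer who already knows $V$. That part of the output entropy carries no information about $V$.

\begin{corollary}\label{cor}
Fix positive weights $\{p_m\}$. Consider schemes that use $T_\varepsilon$ rounds to estimate \eqref{eq:P} within distance $\varepsilon$. Require the failure probability to vanish as $\varepsilon\to0$, uniformly over gradients with $\|\boldsymbol g_m\|\le G_{\max}$. Then
\begin{align*}
\limsup_{\varepsilon\to0}\frac{\log(1/\varepsilon)}{T_\varepsilon}\le C,
\end{align*}
and every positive value below the right side of \eqref{eq:lower} is attained by some scheme.
\end{corollary}

These bounds do not depend on the weights. At high precision, a model bias that only reweights the devices therefore cannot overcome \eqref{eq:upper}. Weak devices must be excluded altogether.

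\subsection{OTA code design}\label{sec:code}
Each device stores its message in the initial state of an unstable linear system. It stabilizes the system with integer controls, and it transmits those controls. All devices use the same system, so the sum of the controls stabilizes the sum of the states and thereby reveals the sum of the messages. A deep fade only forces one control to be zero, and the PS need not know when this happens.

The use of unstable dynamics for coding comes from feedback communication \cite{SK,Elia04}. The stability condition resembles those for estimation and control over lossy links \cite{Sinopoli,Elia05}. Here the control loop is internal to each device and needs no feedback link.

Write $\rho=\rho_{\min}$, and assume $\rho>e^{12}$, since otherwise \eqref{eq:lower} is trivial. Identify $\mathbb C^d$ with $\mathbb R^D$, where $D=2d$, and set
\begin{align*}
a^2=\sqrt\rho/8>1 .
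\end{align*}
Choose a large state dimension $\nu>D$ and a block of $T_0=\nu^2$ rounds. The seed provides independent, uniformly distributed orthogonal $\nu\times\nu$ matrices $\mathbf O_t$, common to all devices. In round $t$, a device with state $\mathbf s_t\in\mathbb R^\nu$ and fade $\xi_t$ writes $\mathbf O_t\mathbf s_t=(\mathbf v_t,\mathbf r_t)$ with $\mathbf v_t\in\mathbb R^D$. It then sets
\begin{align}
U_t&=\begin{cases}\lfloor\mathbf v_t\rceil,&\|\lfloor\mathbf v_t\rceil\|^2\le d\rho\xi_t,\\ \mathbf 0,&\text{otherwise},\end{cases}\label{eq:control}\\
\mathbf s_{t+1}&=\big(a(\mathbf v_t-U_t),\ \mathbf r_t\big).\label{eq:state}
\end{align}
Rule \eqref{eq:control} is truncated channel inversion, and it always respects the energy budget. The rotations spread each missed transmission over many coordinates, which gives the following bound.

\begin{lemma}\label{lem:stable}
There are $c,\mu>0$, depending only on $\rho$ and $d$, such that every initial state with $\|\mathbf s_1\|^2\le\nu/2$ satisfies
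\begin{align*}
\Pr\big(\|\mathbf s_{T_0+1}\|^2>\nu a^2\big)\le(1+cT_0)\,e^{-\mu\nu a^2/2}.
\end{align*}
\end{lemma}

Each round expands volume by $a^D$, which corresponds to $\log a^2$ nats per complex symbol. Appendix~\ref{app:ach} specifies the initial states and removes the receiver noise at a constant cost in rate.

\section{Conclusion}
We have shown that the many-device aggregation capacity of the Rayleigh MAC with causal local CSI is half of the cut-set bound to first order. The conflict between missed transmissions and receiver noise is thus a property of the channel. Coded truncated inversion attains the optimal pre-log with statistical CSI at the PS. Neither CSI at the decoder nor delayed global CSI at the devices improves it.

The law is asymptotic: the additive constants are large, and a $\log\log\rho$ gap remains. It concerns accurate aggregation, and it is not a lower bound on the number of training steps. Output feedback, current global CSI at the devices, and long-term average energy constraints are not covered.

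\appendices
\section{Proof of Theorem \ref{thm:main}(b)}
\subsection{Preliminaries}
Take codes of rate $R$ with vanishing error probability, and fix for each a seed that does not increase this probability. Let $S$ collect all fading coefficients. All sets of devices below are subsets of the $N_\rho$ devices with $\rho_m\le\rho$.

\emph{Throughout this appendix, every entropy and mutual information is conditioned on $S$ and on any randomly drawn sets, and is averaged over them.} Given $S$, the signals of device $m$ are functions of $W_m$. They are therefore independent across devices.

For a set $\cA$, put $W_\cA=(W_m)_{m\in\cA}$ and
\begin{align*}
U^\cA_t=\sum_{m\in\cA}U_{m,t},\quad Y^\cA_t=U^\cA_t+Z_t,\quad V^\cA=\sum_{m\in\cA}W_m.
\end{align*}
We write $Y^\cA$ for the whole block. Revealing the other messages and applying Fano's inequality gives
\begin{align}
H(V^\cA\mid Y^\cA)\le H(V\mid Y)\le n\epsilon, \label{eq:fano}
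\end{align}
where $\epsilon\to0$ along the sequence of codes. If $\cA$ is nonempty, then $H(V^\cA)\ge nR$.

For a uniformly random set $\cA$ of size $j$, define
\begin{align*}
\Gamma(j)=\tfrac1nI(W_\cA;Y^\cA)=\tfrac1nh(Y^\cA)-\log(\pi e).
\end{align*}
If $\cB$ and $\cE$ are uniformly random disjoint sets, the chain rule gives
\begin{align}
\tfrac1nI(W_\cB;Y^{\cB\cup\cE})=\Gamma(|\cB|+|\cE|)-\Gamma(|\cE|). \label{eq:leak}
\end{align}
The left side is nonnegative. By data processing, it does not increase when $\cE$ grows. Hence $\Gamma$ is nondecreasing and concave. By \eqref{eq:fano}, the Gaussian entropy bound and Jensen's inequality,
\begin{align}
\Gamma(1)\ge R-\epsilon,\qquad \Gamma(j)\le\log(1+j\rho). \label{eq:ends}
\end{align}

We use three standard facts. First, if $G$ is independent of $(X,E,O)$, then
\begin{align}
I(G;X+G\mid E)&\le I(G;X+G\mid E,O)\nonumber\\
&\le I(G;X+G\mid E)+I(X;O\mid E). \label{eq:side}
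\end{align}
The left inequality follows from independence. The right one follows by writing the middle term as $h(X+G\mid E,O)-h(X\mid E,O)$.

Second, for $X\in\mathbb C^d$ and $\eta'\ge\eta>0$,
\begin{align}
0\le h(X+\nn_{\eta'})-h(X+\nn_\eta)\le d\log(\eta'/\eta). \label{eq:noise}
\end{align}
Indeed, the difference equals $I(G;X+\nn_\eta+G)$ with $G=\nn_{\eta'-\eta}$, and revealing $X$ can only increase it.

Third, for independent $X_1,\dots,X_s$ with finite second moments and $\tau'\ge\tau>0$,
\begin{align}
&h\Big(\sum_lX_l+\nn_{s\tau'}\Big)-h\Big(\sum_lX_l+\nn_{s\tau}\Big)\nonumber\\
&\qquad\le\frac1s\sum_l\big[h(X_l+\nn_{\tau'})-h(X_l+\nn_\tau)\big]. \label{eq:stam}
\end{align}
To see this, use Stam's inequality $J(\sum_lA_l)\le s^{-2}\sum_lJ(A_l)$ for the trace Fisher information of independent vectors \cite{Stam}. Apply it to $A_l=X_l+\nn_u$, and integrate over $u\in[\tau,\tau']$ by de Bruijn's identity.

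\subsection{A doubling inequality}
The next lemma says that roughly squaring $b\rho$ doubles $\Gamma(b)$ and adds $R$. By \eqref{eq:ends}, the entropy available only doubles.

\begin{lemma}\label{lem:double}
For an integer $b\ge1$, let
\begin{align*}
K=\lceil\log_2(b\rho)\rceil,\quad L=2K,\quad j=\lceil2L^4b^2\rho\rceil .
\end{align*}
If $j\le N_\rho$, then $\Gamma(j)\ge2\Gamma(b)+R-8-(K+1)\epsilon$.
\end{lemma}

\begin{proof}
Let $\cJ$ and $\cA$ be uniformly random sets of sizes $j$ and $b$. Define
\begin{align*}
\psi(\eta)&=\frac1n\sum_th(U^\cJ_t+\nn_\eta\mid V^\cJ,Y^\cJ_{<t})-\log(\pi e),\\
\varphi(\tau)&=\frac1n\sum_th(U^\cA_t+\nn_\tau\mid Y^\cA_{<t})-\log(\pi e).
\end{align*}
The chain rule, \eqref{eq:fano} and the Gaussian entropy bound give
\begin{align}
\psi(1)&\le\Gamma(j)-R+\epsilon,&\psi(\eta)&\ge\log\eta,\label{eq:psi}\\
\varphi(1)&=\Gamma(b),&\varphi(\tau)&\le\log(\tau+b\rho).\label{eq:phi}
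\end{align}
Put $\eta_k=(1+1/L)4^k$. We will show that, for $0\le k<K$,
\begin{align}
\psi(\eta_{k+1})-\psi(\eta_k)\le{}&\varphi(2^{k+2})-\varphi(2^k)+2/L+\epsilon\nonumber\\
&+\Gamma\big((L+1)2^kb\big)-\Gamma\big(L2^kb\big). \label{eq:step}
\end{align}
Fix $k$ and let $G=\nn_{\eta_{k+1}-\eta_k}$. The left side of \eqref{eq:step} equals $\frac1n\sum_t\Delta_t$, where
\begin{align*}
\Delta_t=I\big(G;U^\cJ_t+\nn_{\eta_k}+G\mid V^\cJ,Y^\cJ_{<t}\big).
\end{align*}

\emph{Step 1: remove the signals of the weakest devices.}
Draw a uniformly random set $\cB\subset\cJ$ of size $2^kb$. Let $\cE_t$ consist of the $i=L2^kb$ devices of $\cJ\setminus\cB$ with the smallest $\xi_{m,t}$. Since $2^k<b\rho$, we have $|\cB|+i\le j/2$.

The $i$th smallest of $j-|\cB|$ unit exponentials has mean $\sum_{l<i}(j-|\cB|-l)^{-1}\le2i/j$. Independence given $S$ and \eqref{eq:norm} therefore yield
\begin{align}
\E\big\|U^{\cE_t}_t-\E[U^{\cE_t}_t\mid S]\big\|^2\le\frac{2d\rho i^2}{j}\le\frac{d\,4^k}{L^2}, \label{eq:weak}
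\end{align}
where the inner mean is also conditioned on the sets. Split $\nn_{\eta_k}$ into two independent parts, and define
\begin{align*}
X_t=U^\cB_t+\nn_{4^k},\qquad O_t=U^{\cE_t}_t+\nn_{4^k/L}.
\end{align*}
Reveal $O_t$ and the messages of $\cJ\setminus(\cB\cup\cE_t)$. Once their contributions have been subtracted, these messages are independent of all remaining variables and can be dropped. With $E_t=(V^{\cB\cup\cE_t},Y^{\cB\cup\cE_t}_{<t})$, inequality \eqref{eq:side} gives
\begin{align}
\Delta_t&\le I(G;X_t+G\mid E_t,O_t)\nonumber\\
&\le I(G;X_t+G\mid E_t)+d/L. \label{eq:s1}
\end{align}
For the last term we used \eqref{eq:weak} to obtain
\begin{align*}
I(X_t;O_t\mid E_t)\le h(O_t)-h(\nn_{4^k/L})\le d\log(1+1/L).
\end{align*}

\emph{Step 2: use causality.}
Fix the sets and the value of $S$. By Assumption~\ref{as:causal}, the joint law of $(X_t,E_t)$ depends only on $\cB$, on $\cE_t$, on the fading before round $t$, and on the round-$t$ fading of $\cB$. Given $\cJ$ and $\cB$, the set $\cE_t$ is a uniform $i$-subset of $\cJ\setminus\cB$ and is independent of those fading coefficients.

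Hence the mutual information in the last line of \eqref{eq:s1} is unchanged if we replace $\cE_t$ by a uniform $i$-subset $\cE$ of $\cJ\setminus\cB$ drawn independently of $S$. We use the \emph{same} set $\cE$ for every $t$. This step is in the spirit of the statistical equivalence arguments used for delayed CSI \cite{MAT}.

\emph{Step 3: remove the conditioning on the sum.}
Partition $\cB$ uniformly at random into groups $\cA_1,\dots,\cA_{2^k}$ of size $b$. Give each group a virtual receiver with its own independent unit noise, and collect their outputs in
\begin{align*}
Q_t=\big(U^{\cA_l}_t+\nn_1\big)_{l\le2^k}.
\end{align*}
Let $\Omega=(V^{\cB\cup\cE},Y^{\cB\cup\cE})$, which determines $E_t$ after the replacement in Step 2. By \eqref{eq:side},
\begin{align}
&I(G;X_t+G\mid E_t)\le I(G;X_t+G\mid Q_{<t},\Omega)\nonumber\\
&\qquad\le I(G;X_t+G\mid Q_{<t})+I(X_t;\Omega\mid Q_{<t}). \label{eq:s3}
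\end{align}
Since $4^k\ge2^k$, we can realize $X_t$ as the sum of the entries of $Q_t$ plus independent noise. Thus
\begin{align}
\sum_tI(X_t;\Omega\mid Q_{<t})&\le\sum_tI(Q_t;\Omega\mid Q_{<t})\le I(W_\cB;\Omega)\nonumber\\
&\le I(W_\cB;Y^{\cB\cup\cE})+n\epsilon, \label{eq:amort}
\end{align}
where the last step uses \eqref{eq:fano}. By \eqref{eq:leak}, this accounts for $\epsilon$ and the second line of \eqref{eq:step}.

\emph{Step 4: compare with a single group.}
The remaining term of \eqref{eq:s3} equals
\begin{align*}
h(U^\cB_t+\nn_{(4+3/L)4^k}\mid Q_{<t})-h(U^\cB_t+\nn_{4^k}\mid Q_{<t}).
\end{align*}
By \eqref{eq:noise}, lowering the first variance to $4^{k+1}$ costs at most $d/L$. Given $Q_{<t}$, the vectors $U^{\cA_l}_t$ are independent, and the law of each depends only on the past of its own virtual receiver. Apply \eqref{eq:stam} with $s=\tau=2^k$ and $\tau'=2^{k+2}$. Each $\cA_l$ is a uniform set of size $b$, so
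\begin{align*}
\frac1n\sum_tI(G;X_t+G\mid Q_{<t})\le\varphi(2^{k+2})-\varphi(2^k)+\frac1L .
\end{align*}
Together with \eqref{eq:s1}--\eqref{eq:amort}, this proves \eqref{eq:step}.

\emph{Step 5: sum over $k$.}
By \eqref{eq:phi}, the monotonicity of $\varphi$, and $b\rho\le2^K$, the $\varphi$ terms sum to
\begin{align*}
&\varphi(2^{K+1})+\varphi(2^K)-\varphi(2)-\varphi(1)\\
&\qquad\le K\log4+\log6-2\Gamma(b).
\end{align*}
By concavity, the second line of \eqref{eq:step} is at most
\begin{align*}
\tfrac2L\big[\Gamma(L2^kb)-\Gamma(L2^{k-1}b)\big].
\end{align*}
These bounds telescope to at most $2\Gamma(j)/L$. Also, $\psi(\eta_0)\le\psi(1)+1/L$ by \eqref{eq:noise}, and $\psi(\eta_K)\ge K\log4$. Using \eqref{eq:psi}, we obtain
\begin{align*}
2\Gamma(b)+R-\Gamma(j)\le\log6+\frac{2K+1}{L}+\frac{2\Gamma(j)}{L}+(K+1)\epsilon .
\end{align*}
Finally, $K\ge2$ and $\Gamma(j)\le\log(4L^44^K)$. The first three terms on the right are thus at most $1.80$, $1.25$ and $4.86$, whose sum is below $8$.
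\end{proof}

\subsection{Iteration}
Let $b_0=1$, and let $b_{r+1}$ be the value of $j$ in Lemma~\ref{lem:double} for $b=b_r$. Whenever $b_r\le N_\rho$, induction from \eqref{eq:ends} gives
\begin{align}
\Gamma(b_r)\ge(2^{r+1}-1)(R-8)-O(\epsilon), \label{eq:iter}
\end{align}
where the implied constant does not depend on $n$.

Put $\ell_r=\log(b_r\rho)\ge1$. At step $r$ we have $L\le5\ell_r$ and $b_{r+1}\rho\le3L^4(b_r\rho)^2$. Hence
\begin{align*}
\ell_{r+1}\le2\ell_r+4\log\ell_r+8\le10\ell_r .
\end{align*}
Since $8+4\log10<18$, it follows that $\Phi(b_{r+1}\rho)\le2\Phi(b_r\rho)$. Therefore both $\log b_r$ and $\log(1+b_r\rho)$ are at most $2^r\Phi(\rho)$. Combining \eqref{eq:ends} with \eqref{eq:iter} and letting $\epsilon\to0$ gives
\begin{align}
R\le\frac{2^r}{2^{r+1}-1}\,\Phi(\rho)+8\qquad\text{if }b_r\le N_\rho . \label{eq:level}
\end{align}
The case $r=1$ is the bound with factor $2/3$.

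If $\log N_\rho\ge\Phi(\rho)$, take the largest $r$ with $2^r\Phi(\rho)\le\log N_\rho$. The fraction in \eqref{eq:level} is then at most
\begin{align*}
\tfrac12+2^{-r-1}\le\tfrac12+\Phi(\rho)/\log N_\rho,
\end{align*}
which proves \eqref{eq:upper}. If $\log N_\rho<\Phi(\rho)$, then \eqref{eq:upper} follows from the case $r=0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:ach}
\subsection{Proof of Lemma \ref{lem:stable}}
Condition on the past. Put $\sigma^2=\|\mathbf s_t\|^2/\nu$ and
\begin{align*}
\Delta=\|\mathbf s_{t+1}\|^2-\|\mathbf s_t\|^2=a^2\|\mathbf v_t-U_t\|^2-\|\mathbf v_t\|^2 .
\end{align*}
The vector $\mathbf O_t\mathbf s_t$ is uniform on a sphere. For each integer $p\ge1$, this gives
\begin{align}
\E\|\mathbf v_t\|^{2p}=\|\mathbf s_t\|^{2p}\frac{\E(\chi^2_D)^p}{\E(\chi^2_\nu)^p}\le\sigma^{2p}\,\E(\chi_D^2)^p. \label{eq:mom}
\end{align}
In particular, $\E\|\mathbf v_t\|^2=D\sigma^2$ and $\E\|\mathbf v_t\|^4\le2D^2\sigma^4$.

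Since $\|\lfloor\mathbf v_t\rceil\|\le2\|\mathbf v_t\|$ and $\Pr(\xi_t<x)\le x$, truncation has probability at most $8\|\mathbf v_t\|^2/(D\rho)$ given $\mathbf v_t$. Without truncation, $\|\mathbf v_t-U_t\|^2\le D/4$. Hence
\begin{align*}
\frac{\E\Delta}{D}\le\frac{a^2}4+\frac{16a^2\sigma^4}{\rho}-\sigma^2 .
\end{align*}
Because $a^4=\rho/64$, the right side is at most $-a^2/8$ when $a^2/2\le\sigma^2\le a^2$.

We always have $|\Delta|\le a^2\|\mathbf v_t\|^2$. By \eqref{eq:mom}, $|\Delta|$ has an exponential moment that is bounded uniformly over $\nu$ and $\sigma^2\le a^2$. In this range $\E e^{\mu\Delta}\le1+\mu\E\Delta+O(\mu^2)$ uniformly as $\mu\to0$. So there are $\mu,c>0$, independent of $\nu$, such that $\E e^{\mu\Delta}\le1$ for $a^2/2\le\sigma^2\le a^2$, and $\E e^{\mu\Delta}\le c$ for $\sigma^2<a^2/2$.

Stop the process when $\|\mathbf s_t\|^2$ first exceeds $\nu a^2$. For the stopped process, $\E e^{\mu\|\mathbf s_t\|^2}$ starts below $e^{\mu\nu a^2/2}$ and grows by at most $ce^{\mu\nu a^2/2}$ per round. Markov's inequality completes the proof. \hfill$\square$

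\subsection{Recovering the sum from the controls}
Write $U\in\mathbb Z^{n_0}$, with $n_0=DT_0$, for a device's controls over one block. By \eqref{eq:state},
\begin{align*}
\mathbf s_{T_0+1}=\mathbf F\mathbf s_1-\mathbf P U .
\end{align*}
The matrices $\mathbf F$ and $\mathbf P$ are determined by the seed, and $|\det\mathbf F|=a^{n_0}$. Take a singular value decomposition $\mathbf F\mathbf e_l=\lambda_l\mathbf e_l'$, with orthonormal bases $\{\mathbf e_l\}$ and $\{\mathbf e'_l\}$. Put $\beta=3Na\sqrt\nu$ and $M_l=\lceil\lambda_l/(2\beta)\rceil$. Then
\begin{align*}
\prod_lM_l\ge M_0:=\big\lfloor a^{n_0}(2\beta)^{-\nu}\big\rfloor=e^{n_0(\log a-o(1))}
\end{align*}
as $\nu\to\infty$.

To send an integer below $M_0$, device $m$ expands it in mixed radix, with digits $0\le w_{m,l}<M_l$. It starts from
\begin{align*}
\mathbf s_{m,1}=\sum_l\frac{\beta w_{m,l}}{\lambda_l}\,\mathbf e_l .
\end{align*}
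Each coefficient lies in $[0,1/2]$, so Lemma~\ref{lem:stable} applies. With probability tending to one, uniformly over the integers sent, all $N$ final states have norm at most $a\sqrt\nu$. In that event,
\begin{align*}
\Big\|\mathbf P\sum_mU_m-\beta\sum_l\Big(\sum_mw_{m,l}\Big)\mathbf e'_l\Big\|\le\frac\beta3 .
\end{align*}
Rounding in the basis $\{\beta\mathbf e_l'\}$ recovers every digit sum. Thus $\sum_mU_m$ determines the sum of the integers.

\subsection{Removing the receiver noise}
We use linear hashing in the manner of K\"orner and Marton \cite{KM}, together with backward decoding. Rounding the channel output gives $\sum_mU_m+\mathbf e$, where the coordinates of $\mathbf e$ are independent rounded $\mathcal N(0,1/2)$ variables. Their second moment is at most $(2^{-1/2}+1/2)^2<1.46$. Their entropy $H_0$ therefore satisfies
\begin{align*}
2H_0\le\log\big(2\pi e(1.46+1/12)\big)<3.3 .
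\end{align*}
Fix $\delta>0$. There is a typical set $\mathcal T\subset[-n_0,n_0]^{n_0}$ of at most $e^{n_0(H_0+\delta)}$ integer vectors such that $\Pr(\mathbf e\in\mathcal T)\to1$. Choose a prime $q$ between $e^{n_0(H_0+2\delta)}$ and twice that value. Let the seed supply a uniform vector $\mathbf c\in\mathbb Z_q^{n_0}$.

For large $\nu$, two distinct elements of $\mathcal T$ have the same hash $\langle\mathbf c,\cdot\rangle\bmod q$ with probability $1/q$. Hence the hash of $\mathbf e$ identifies $\mathbf e$ with probability tending to one. By linearity, the PS can compute this hash once it knows $\sum_m\omega_m$, where $\omega_m=\langle\mathbf c,U_m\rangle\bmod q$.

Use $B$ blocks with independent seeds. Each device writes its message as $B$ digits in base $\lfloor M_0/(Nq)\rfloor$. In each block it sends the integer $\omega_m+Nq\,w_m$, where $w_m$ is its next digit and $\omega_m$ is the hash of its previous block, or zero in the first block. Since $\sum_m\omega_m<Nq$, the sum of these integers determines both $\sum_m\omega_m$ and $\sum_mw_m$.

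The hashes of the last block are sent one device at a time, using ordinary channel codes of positive rate. This takes $O(T_0)$ rounds, with a constant independent of $B$. The PS then decodes the blocks from last to first and assembles $V$ from the digit sums.

For fixed $B$ and $\delta$, the error probability vanishes as $\nu\to\infty$, uniformly over the messages. As $B\to\infty$ and $\delta\to0$, the rate per complex symbol tends to
\begin{align*}
2\log a-2H_0\ge\tfrac12\log\rho-\log8-3.3>\tfrac12\log\rho-6 .
\end{align*}
This proves \eqref{eq:lower}. \hfill$\square$

\section{Proofs of Theorem \ref{thm:look} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{thm:look}]
The upper bound is \eqref{eq:ends} for the weakest device, whose derivation did not use causality. For the lower bound we adapt coding for defective memories \cite{KT}.

Put $\rho=\rho_{\min}$. Let $\mathcal U_m$ be the set of integer sequences whose real coordinates in round $t$ have magnitude at most $(\rho\xi_{m,t}/2)^{1/2}$. All of them satisfy \eqref{eq:norm}, and $|\mathcal U_m|\ge\prod_t(\rho\xi_{m,t}/2)^d$. We have $\E\log(\xi_{m,t}/2)>-1.3$. Thus, with probability tending to one, $|\mathcal U_m|\ge e^{n(\log\rho-1.3)}$ for every $m$, and every $\xi_{m,t}$ is at most $T$.

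Assume $R=\log\rho-5>0$. Choose primes $q_1\in[NM,2NM]$ and $q_2\in[e^{3.4n},2e^{3.4n}]$. Let $A_1$ and $A_2$ be independent, uniformly random affine maps from $\mathbb Z^{2n}$ to $\mathbb Z_{q_1}$ and $\mathbb Z_{q_2}$. Device $m$ sends a sequence $U_m\in\mathcal U_m$ with
\begin{align*}
A_1(U_m)=W_m,\qquad A_2(U_m)=0,
\end{align*}
and sends zero if none exists.

For large $T$, the pairs $(A_1(U),A_2(U))$ are uniform and pairwise independent over $U\in\mathcal U_m$. By Chebyshev's inequality, a suitable sequence exists except with probability at most $q_1q_2/|\mathcal U_m|\to0$.

The PS knows the linear part of $A_2$ evaluated at $\sum_mU_m$. Since $3.4>2H_0$, it removes the noise as in Appendix~\ref{app:ach}. The map $A_1$ then gives $V$ modulo $q_1$, which equals $V$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $A=\lfloor G_{\max}\min_mp_m/(3\varepsilon\sqrt d)\rfloor$. Given $W_m<A^d$, let $\mathbf k_m$ be its vector of base-$A$ digits, and set $\boldsymbol g_m=3\varepsilon\mathbf k_m/p_m$. These gradients obey the norm bound. An estimate of \eqref{eq:P} within $\varepsilon$ determines $\sum_m\mathbf k_m$, and hence $V$.

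We thus obtain codes of rate $(\log A)/T_\varepsilon$ with vanishing error for every message tuple. Fano's inequality forces $T_\varepsilon\to\infty$. Since $\log A=\log(1/\varepsilon)+O(1)$, the upper bound follows.

Conversely, round each coordinate of $p_m\boldsymbol g_m$ to a grid of step $\varepsilon/(N\sqrt d)$. After a common shift, the coordinates are nonnegative integers of size $O(1/\varepsilon)$. Pack them into one integer, using a base larger than $N$ times their range so that addition creates no carries. This integer has $d\log(1/\varepsilon)+O(1)$ nats. The code of Appendix~\ref{app:ach} delivers the sum, and with it \eqref{eq:P} within distance $\varepsilon$.
\end{proof}

\end{document}
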